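# Sharp threshold and minimax risk for gradual domain adaptation in a Gaussian mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

In gradual domain adaptation, a learner receives labels once and must then follow a slowly changing distribution from unlabeled data alone. For the Gaussian model of Kumar, Ma and Liang, this is known to be possible with infinitely many unlabeled points per domain. We determine how many are needed. When their number is proportional to the dimension, there is an explicit critical ratio. At or below it, every method is eventually reduced to random guessing. Above it, we compute the limiting minimax error over all admissible drifts. An online algorithm, which does not know the drift, comes arbitrarily close to this error on exponentially many consecutive domains. The lower bound builds on the analysis of semi-supervised classification by Lelarge and Miolane.

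## 1 Introduction

A deployed classifier sees data whose distribution changes over time, and it rarely receives new labels. Gradual domain adaptation tries to keep it accurate by using the unlabeled data collected along the way. Kumar, Ma and Liang [11] began the theory of this problem. In their Gaussian model, the classes at time $t$ are centered at $\pm\mathbf U_t$, and $\mathbf U_t$ moves arbitrarily by small steps. They showed that an idealized form of self-training follows the optimal classifier if each unlabeled distribution is known exactly. This leaves open how much unlabeled data is necessary, and what accuracy it can buy.

We answer both questions in high dimension. Suppose that the noise has unit variance, the centers have norm at least $B$, and each step has length at most $\delta B$. Each domain provides $\alpha D$ unlabeled points in $\mathbb R^D$. Then the initial labels remain useful if and only if $\alpha>\alpha_c$, where $\alpha_c$ is explicit and
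$$
\alpha_c\sim\frac{5\sqrt5}{6\pi}\,\frac{\delta}{B^4}\qquad(\delta\to0).
$$
A single domain can be clustered only when $\alpha>1/B^4$ [1, 14], and $\alpha_c$ is always smaller. Adaptation is therefore possible along a sequence of domains none of which can be clustered on its own.

Our starting point is an idea of Lelarge and Miolane [12]. When the overlap of two posterior samples concentrates, a new point behaves as if its cluster were centered at the posterior mean. A concavity property then determines the size of that mean. We turn this into an inequality for any number of correlated domains, and then optimize over the drift.

There are three contributions.

**Threshold:** we find the critical sample size, and a drift on which it is needed.

**Minimax risk:** we characterize the limiting error at every value of $\alpha$.

**Algorithm:** we approach this error with a cost per domain that is linear in the size of its data.

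Section 2 states the result and Section 3 discusses earlier work. Section 4 explains informally where the threshold comes from. The proof is in Section 5, and three propositions that it uses are established in Section 7, after the conclusion.

## 2 Model and main results

Fix $0<B<M$ and $\delta\in(0,\sqrt2)$, and put $r=1-\delta^2/2$. A path $\mathbf U_0,\mathbf U_1,\dots$ in $\mathbb R^D$ is *admissible* if, for all $t$,
$$
B\le\|\mathbf U_t\|\le M,\qquad \|\mathbf U_{t+1}-\mathbf U_t\|\le\delta B. \tag{1}
$$
It then satisfies
$$
\langle\mathbf U_t,\mathbf U_{t+1}\rangle\ge\tfrac r2\big(\|\mathbf U_t\|^2+\|\mathbf U_{t+1}\|^2\big)\ge rB^2. \tag{2}
$$
The path is deterministic and unknown. The points of domain $t$ are
$$
\mathbf Y_{t,j}=V_{t,j}\mathbf U_t+\mathbf Z_{t,j},
$$
with independent $V_{t,j}\sim\mathrm{Unif}\{-1,1\}$ and $\mathbf Z_{t,j}\sim\mathcal N(0,I_D)$. This is the model of [11], where $\delta=1/4$, with a known constant noise level and an arbitrary upper bound $M$.

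The learner knows $B,M,\delta$. It sees $N_0$ labeled points from domain $0$ and $N$ unlabeled points from each of the domains $1,\dots,T$. We let $D\to\infty$ with $N/D\to\alpha>0$ and $N_0/D\to\alpha_0>0$. For a new pair $(V_{\rm new},\mathbf Y_{\rm new})$ from domain $T$, the minimax risk is
$$
R_D(T)=\inf_{\hat v}\ \sup_{\text{admissible paths}}\mathbb P\big(\hat v(\text{data},\mathbf Y_{\rm new})\ne V_{\rm new}\big).
$$
We write $\Phi$ for the standard normal distribution function. Three simple cases delimit the problem.

**Oracle risk.** If the path is known, the worst-case error is $\Phi(-B)$.

**Large steps.** If $\delta\ge\sqrt2$ were allowed, $\mathbf U_1$ could be orthogonal to $\mathbf U_0$. Its sign would be unidentifiable and the risk would be $1/2$.

**Very long horizons.** Cut time into blocks of $\ell=\lceil\pi/\delta\rceil$ steps. In each block, let a fair coin decide whether the center stays still or makes a half-turn on a fixed circle of radius $B$. The law of a block's data depends only on its coin, and the two possible laws have Kullback–Leibler divergence at most $2\ell NB^2$. The final sign is the product of the coins, so the Bretagnolle–Huber inequality gives
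$$
1-2R_D(T)\le\big(1-\tfrac12e^{-2\ell NB^2}\big)^{\lfloor T/\ell\rfloor}.
$$
Hence nothing can be done when $\log T\gg D$.

**Main result.** For $Z\sim\mathcal N(0,1)$, let $h(x)=\mathbb E\tanh(x+\sqrt xZ)$. For a positive semidefinite $L\times L$ matrix $K$ and $\gamma\in\mathbb R_+^L$, with $\Gamma=\operatorname{diag}(\gamma)$, let
$$
C(K,\gamma)=K(I+\Gamma K)^{-1},\qquad G_s(K,\gamma)=K_{ss}-C(K,\gamma)_{ss}.
$$
Scalar functions, products and inequalities act on vectors coordinatewise. For $\xi\in\mathbb R_+^L$, let $q(K,\xi)$ be the greatest solution of
$$
q=G\big(K,\ \xi+\alpha h(q)\big), \tag{3}
$$
which exists by Section 7.1. Write $q(K)=q(K,0)$.

Let $\mathcal K_L$ be the compact convex set of Gram matrices of admissible sequences of length $L$. Define
$$
Q_L=\inf_{K\in\mathcal K_L}q_L(K),\qquad Q=\lim_{L\to\infty}Q_L .
$$
The limit exists because $Q_L$ is nondecreasing (Section 7.1). Finally, set
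$$
\alpha_c=\frac1{B^4}\times
\begin{cases}
\dfrac{\sin\theta-\theta\cos\theta}{\pi(r-\cos\theta)}&\text{if }\delta<1,\\[3mm]
\dfrac1{1+2r^2}&\text{if }\delta\ge1,
\end{cases} \tag{4}
$$
where in the first case $\theta\in(0,\pi)$ solves
$$
r=\frac{\theta-\sin\theta\cos\theta}{2(\sin\theta-\theta\cos\theta)}.
$$

**Theorem 1.**

*(a) We have $Q>0$ if and only if $\alpha>\alpha_c$. Moreover $0\le Q-Q_L=O(1/L)$.*

*(b) If $T_D\to\infty$ and $\log T_D=o(D)$, then*
$$
R_D(T_D)\xrightarrow[D\to\infty]{}\Phi(-\sqrt Q).
$$

*(c) Let $\alpha>\alpha_c$ and $\varepsilon>0$. There are $L,c>0$ and an online algorithm, using $O(ND)$ arithmetic operations per domain, with the following property. For all large $D$ and every admissible path, with probability at least $1-e^{-cD}$, its classifier has error at most $\Phi(-\sqrt Q)+\varepsilon$ in every domain $t$ with $L\le t\le e^{cD}$.*

For $\delta=1/4$, formula (4) gives $\alpha_c\approx0.149/B^4$. As $\delta\to0$ we have $\theta\sim\sqrt5\,\delta$, which gives the expansion in the introduction. The threshold does not depend on $M$. The risk does not depend on $\alpha_0$, and our lower bound holds even if $\mathbf U_0$ is revealed.

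## 3 Related work

Under a margin assumption, [11] bounds the error of gradual self-training by a quantity exponential in $T$. Wang, Li and Zhao [20] obtain a bound linear in $T$ for Lipschitz losses, and [9] gives a generalization bound for learned trajectories of domains. The Gaussian result of [11] assumes infinite unlabeled data and the exact solution of a nonconvex problem at every step. To our knowledge, no sharp sample threshold or exact minimax risk was known for this model.

Tracking with fresh labels is a classical subject, see [7, 13]. Without labels, [2] gives rates for following a drifting principal subspace. Such rates suggest the order of magnitude of $\alpha_c$ for small $\delta$, but they do not locate a transition.

Lelarge and Miolane [12] compute the Bayes risk for one partially labeled domain. The closest extension is by Nguyen and Couillet [16]. For a fixed number of tasks with a known correlation matrix, they derive equations of the form (3) under a replica symmetry assumption, and describe the resulting phase transition. Rigorous mutual information formulas for finite systems of this kind appear in [19]. We therefore claim no novelty for (3), although we give a short direct proof of the inequality we need. What is new is the solution for an unknown worst-case path over a growing horizon.

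Among the other ingredients, the extremal problem behind (4) is a periodic version of one solved in [4, 8]. The use of a Gaussian prior to obtain an exact minimax constant goes back to Pinsker [18]. A threshold for Markov dynamics in block models was predicted in [6].

## 4 Heuristic derivation of the main result

This section is only motivation, and the proofs do not rely on it.

Suppose that we have an estimate of $\mathbf U_s$ whose normalized version has inner product $\sqrt{q_s}$ with $\mathbf U_s$. It yields soft labels whose correlation with the truth is $h(q_s)$. Domain $s$ is then worth $\alpha h(q_s)D$ labeled points. Pooling all domains by Gaussian regression, with the Gram matrix $K$ as covariance, gives (3).

Near $q=0$, this equation reads $q_s\approx\alpha\sum_tK_{st}^2q_t$. If $K_{st}=B^2w_{s-t}$, weak information is thus amplified when $\alpha B^4\sum_jw_j^2>1$. The worst drift should minimize $\sum_jw_j^2$ among positive definite sequences with $w_0=1$ and $w_1=r$. In terms of the spectral density $f\ge0$, we minimize $\int f^2$ under two linear constraints. The solution is a truncated cosine, and it gives (4).

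A random walk, with $w_j=r^{|j|}$, would only give a threshold of order $\delta^2$. The worst drift is smooth, and it loses its correlation in about $1/\delta$ steps instead of $1/\delta^2$.

## 5 Proof of the main result

The lower bound comes from a Bayesian problem with a fixed number of domains.

**Theorem 2.** *Fix $L$, $K\succeq0$ and $\xi\in\mathbb R_+^L$. Let the vectors $(U_{s,i})_{s\le L}$, for $1\le i\le D$, be independent with law $\mathcal N(0,K/D)$. For each $s$, suppose that we observe $N$ unlabeled points of domain $s$, together with $\sqrt{D\xi_s}\,\mathbf U_s$ in independent standard Gaussian noise. Then every classifier for domain $L$ has error at least $\Phi(-\sqrt{q_L(K,\xi)})-o(1)$.*

We also need three propositions, proved in Section 7. The first locates the threshold.

**Proposition 1.** *We have $Q=0$ for $\alpha\le\alpha_c$, and $Q\to0$ as $\alpha\downarrow\alpha_c$. If $\alpha>\alpha_c$, there are $L_0$ and $\underline q>0$ such that $q_s(K)\ge\underline q$ for all $L\ge L_0$, $K\in\mathcal K_L$ and $s\le L$.*

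The second shows that side information at a typical time has little effect at the end, even if the path revisits old positions. Let $e_s$ be the $s$-th basis vector of $\mathbb R^L$.

**Proposition 2.** *If $\alpha>\alpha_c$, there is $C_1$ such that, for all $L\ge L_0$, $K\in\mathcal K_L$ and $A>0$,*
$$
\sum_{s=1}^L\big(q_L(K,Ae_s)-q_L(K)\big)\le C_1A.
$$

The third processes one block of domains. Its output quality $\rho_*$ does not depend on its input quality $\rho$, which allows it to be iterated.

**Proposition 3.** *If $\alpha>\alpha_c$, there is $\rho_*>0$ with the following property. For all $\varepsilon,\rho>0$ and $L\ge L_0$, there are $c>0$ and a procedure using $O(ND)$ operations, which maps a unit vector $\mathbf w$ and the data of domains $1,\dots,L$ to unit vectors $\hat{\mathbf u},\mathbf w'$. For all large $D$, every admissible path and every fixed $\mathbf w$ with $\langle\mathbf w,\mathbf U_1\rangle\ge\rho$, with probability at least $1-e^{-cD}$,*
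$$
\langle\hat{\mathbf u},\mathbf U_L\rangle\ge\sqrt{q_L(K)}-\varepsilon,\qquad\langle\mathbf w',\mathbf U_{L+1}\rangle\ge\rho_* .
$$
*Here $K$ is the Gram matrix of $\mathbf U_1,\dots,\mathbf U_L$, which the procedure does not know.*

We first deduce Theorem 1, and then prove Theorem 2.

**Proof of Theorem 1.** The first assertion of (a) is contained in Proposition 1. Assume for now that $\alpha>\alpha_c$.

*Upper bound.* The average of $V_{0,j}\mathbf Y_{0,j}$ has law $\mathcal N(\mathbf U_0,I_D/N_0)$. By (2), its normalization $\mathbf w$ satisfies
$$
\langle\mathbf w,\mathbf U_1\rangle\ge\rho_0:=\frac{rB^2}{2\sqrt{M^2+1/\alpha_0}},
$$
except with exponentially small probability. Put $\rho=\min(\rho_0,\rho_*)$ and fix $L\ge L_0$.

For $t\ge L$, cut $\{1,\dots,t\}$ into blocks of length $L$ followed by one block with length in $[L,2L)$. Apply Proposition 3 to the blocks in order, passing $\mathbf w'$ to the next one. Each input vector is independent of the data in its block. The blocks of length $L$ are shared between different $t$, so each new domain requires one call.

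For $c$ small enough, a union bound shows that all calls up to time $e^{cD}$ succeed with probability at least $1-e^{-cD}$. The classifier $\operatorname{sign}\langle\hat{\mathbf u},\cdot\rangle$ then has error $\Phi(-\langle\hat{\mathbf u},\mathbf U_t\rangle)\le\Phi(-\sqrt{Q_L}+\varepsilon)$. Taking $L$ large proves (c) and the upper bound in (b).

*Lower bound.* Let $L\ge L_0$, $\ell=\lceil2M/(\delta B)\rceil$ and $A=\alpha\ell$. Choose $K\in\mathcal K_L$ with $q_L(K)<Q_L+1/L$.

We may assume that $K$ satisfies (1) strictly. Indeed, we can mix it with a small multiple of the constant matrix with entries $(B^2+M^2)/2$, and $q$ is upper semicontinuous (Section 7.1). By Proposition 2, some $s$ satisfies
$$
q_L(K,Ae_s)\le Q_L+C_2/L,\qquad C_2=1+C_1A.
$$

Draw $\mathbf U_1,\dots,\mathbf U_L$ as in Theorem 2, and fix a deterministic vector $\mathbf e$ with $\|\mathbf e\|^2=K_{ss}$. For $T\ge L+\ell$, consider the following path. It waits at $\mathbf e$, then passes through the points
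$$
\cos\Big(\frac{\pi j}{2\ell}\Big)\mathbf e+\sin\Big(\frac{\pi j}{2\ell}\Big)\mathbf U_s,\qquad 0<j<\ell,
$$
and then follows $\mathbf U_s,\dots,\mathbf U_L$, arriving at time $T$. The Gram matrix of the random centers tends to $K$, and $\langle\mathbf e,\mathbf U_s\rangle\to0$. The path is therefore admissible with probability $1-o(1)$, uniformly in $T$.

Reveal $\mathbf e$ and all labels in the $\ell-1$ connecting domains. The data from the waiting period, including the source, are now useless. The connecting domains amount to a Gaussian observation of $\mathbf U_s$ with precision at most $N(\ell-1)\le AD$, for large $D$. Supplying samples from the unused domains $1,\dots,s-1$ can only help. Theorem 2 thus gives
$$
\liminf_{D\to\infty}\ \inf_{T\ge L+\ell}R_D(T)\ge\Phi\Big(-\sqrt{Q_L+C_2/L}\Big). \tag{5}
$$
Letting $L\to\infty$ proves (b). Comparing (5) with the upper bound gives $Q\le Q_L+C_2/L$.

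Finally, let $\alpha\le\alpha_c$, so that $Q_L=Q=0$. The risk is at most $1/2$ and is nonincreasing in $N$. Apply (b) at a ratio $\alpha'>\alpha_c$ and let $\alpha'\downarrow\alpha_c$. By Proposition 1, $R_D(T_D)\to1/2$. ∎

The next lemma is a total variation form of the second moment computation in [12, Lemma 2]. It uses the classical $\chi^2$ formula for Gaussian mixtures [10].

**Lemma 1.** *Let $\mathbf X$ have mean $\bar{\mathbf x}$ and covariance $\Sigma$, and let $\mathbf Z$ be an independent standard Gaussian vector. For every $R>0$,*
$$
d_{\rm TV}(\mathbf X+\mathbf Z,\ \bar{\mathbf x}+\mathbf Z)\le\frac{\operatorname{tr}\Sigma}{R^2}+\big(e^{R^2}\|\Sigma\|_F\big)^{1/2}.
$$

**Proof.** Let $\mathbf W=\mathbf X-\bar{\mathbf x}$ and $\mathbf W_R=\mathbf W\,1\{\|\mathbf W\|\le R\}$. They differ with probability at most $\operatorname{tr}\Sigma/R^2$. With primes denoting independent copies,
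$$
\chi^2(\mathbf W_R+\mathbf Z\,\|\,\mathbf Z)=\mathbb Ee^{\langle\mathbf W_R,\mathbf W_R'\rangle}-1\le e^{R^2}\,\mathbb E|\langle\mathbf W,\mathbf W'\rangle|\le e^{R^2}\|\Sigma\|_F,
$$
because $\mathbb E\langle\mathbf W,\mathbf W'\rangle^2=\|\Sigma\|_F^2$. Conclude with $d_{\rm TV}\le\sqrt{\chi^2}$. ∎

We apply the lemma to conditional laws. If $\operatorname{tr}\Sigma$ is bounded in probability and $\|\Sigma\|_F\to0$ in probability, the expected distance tends to zero.

**Proof of Theorem 2.** Stack the centers into $\mathbf U$ and the labels into $\mathbf V$.

*Step 1: perturbation.* In the spirit of [15], we also reveal $\sqrt{\eta_1D}\,\mathbf U$ and $\sqrt{\eta_2}\,\mathbf V$ in independent standard Gaussian noise, with $\eta_1,\eta_2\in[0,D^{-1/2}]$. This can only lower the Bayes risk. We use three kinds of conditioning:

- $\mathcal D$ consists of all the observations.
- $\mathcal D_s$ omits $\mathbf Y_{s,1}$ and the noisy copy of $V_{s,1}$.
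- $\mathcal D'$ omits the first coordinate of every data point and of every noisy copy of a center.

When a vector $\mathbf X$ is observed through $\sqrt\eta\,\mathbf X+\mathbf Z$ along with other data, its minimum mean squared error has derivative $-\mathbb E\|\operatorname{Cov}(\mathbf X\mid\text{observations})\|_F^2$ in $\eta$ [17]. Integrating this identity gives
$$
\int_0^{D^{-1/2}}\mathbb E\|\operatorname{Cov}(\mathbf U|\mathcal G)\|_F^2\,d\eta_1\le\frac{\operatorname{tr}K}{D},\qquad
\int_0^{D^{-1/2}}\mathbb E\|\operatorname{Cov}(\mathbf V|\mathcal D')\|_F^2\,d\eta_2\le LN,
$$
for each $\mathcal G\in\{\mathcal D,\mathcal D_1,\dots,\mathcal D_L\}$. By averaging, we can choose $(\eta_1,\eta_2)$ so that, for all these $\mathcal G$,
$$
\mathbb E\|\operatorname{Cov}(\mathbf U|\mathcal G)\|_F^2+D^{-2}\,\mathbb E\|\operatorname{Cov}(\mathbf V|\mathcal D')\|_F^2=O(D^{-1/2}). \tag{6}
$$
Put $p_s=\mathbb E\|\mathbb E[\mathbf U_s|\mathcal D]\|^2$ and $m_s=\mathbb E\big[\mathbb E[V_{s,1}|\mathcal D]^2\big]$.

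*Step 2: removing a point.* Let $\bar{\mathbf u}=\mathbb E[\mathbf U_s|\mathcal D_s]$, so that $\mathbb E\|\bar{\mathbf u}\|^2\le p_s$. The label $V_{s,1}$ is independent of $(\mathbf U,\mathcal D_s)$. By Lemma 1 and (6), replacing $\mathbf Y_{s,1}$ by $V_{s,1}\bar{\mathbf u}+\mathbf Z$ changes the law of $(V_{s,1},\mathcal D)$ by $o(1)$ in total variation. Since the label is bounded, its minimum mean squared error changes by $o(1)$.

After the replacement, the label is seen through a Gaussian channel with signal-to-noise ratio $\|\bar{\mathbf u}\|^2+\eta_2$. As $h$ is increasing and concave,
$$
m_s\le\mathbb Eh(\|\bar{\mathbf u}\|^2+\eta_2)+o(1)\le h(p_s)+o(1). \tag{7}
$$

*Step 3: removing a coordinate.* The vector $x=\sqrt D(U_{s,1})_{s\le L}$ has law $\mathcal N(0,K)$ and is independent of $(\mathbf V,\mathcal D')$. By symmetry of the coordinates, the minimum mean squared error of $x_s$ given $\mathcal D$ is $K_{ss}-p_s$.

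The first coordinates of the data form the vector $(x_t\mathbf V_t/\sqrt D)_{t\le L}$ plus standard Gaussian noise. Given $(x,\mathcal D')$, the covariance of this signal has trace at most $\|x\|^2N/D$. Its Frobenius norm is at most $\|x\|^2\|\operatorname{Cov}(\mathbf V|\mathcal D')\|_F/D$. By Lemma 1 and (6), replacing $\mathbf V_t$ in this signal by $\bar{\mathbf v}_t=\mathbb E[\mathbf V_t|\mathcal D']$ changes the law of $(x,\mathcal D)$ by $o(1)$.

The minimum mean squared error of $x_s$ also changes by $o(1)$. To see this, clip $x_s$ and its estimator to $[-R,R]$, let $D\to\infty$, and then let $R\to\infty$. The clipping error vanishes because $x_s$ has the same fixed law in both models.

After the replacement, the model for $x$ given $\mathcal D'$ is Gaussian. We have $\mathbb E\|\bar{\mathbf v}_t\|^2\le Nm_t$, and $G$ is increasing and concave in $\gamma$. Therefore
$$
p\le\mathbb E\,G\Big(K,\big(\xi_t+\eta_1+\|\bar{\mathbf v}_t\|^2/D\big)_{t\le L}\Big)+o(1)\le G(K,\xi+\alpha m)+o(1). \tag{8}
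$$

*Step 4: the new point.* By (7) and (8), every limit point of $p$ satisfies $p\le G(K,\xi+\alpha h(p))$. Section 7.1 then gives $p\le q(K,\xi)$.

Apply Lemma 1 once more to replace $\mathbf Y_{\rm new}$ by $V_{\rm new}\mathbb E[\mathbf U_L|\mathcal D]+\mathbf Z$. Up to $o(1)$, the Bayes risk is
$$
\mathbb E\,\Phi\big(-\|\mathbb E[\mathbf U_L|\mathcal D]\|\big)\ge\Phi(-\sqrt{p_L}),
$$
since $y\mapsto\Phi(-y)$ is convex and decreasing on $\mathbb R_+$. ∎

## 6 Conclusion

We have found the number of unlabeled points needed to carry label information through a drifting Gaussian mixture, and the best error achievable with more. For small steps, the critical number per domain is about $0.593\,\delta D/B^4$. The total cost is then governed by the length $T\delta$ of the path, however finely the path is divided into domains.

The result concerns two balanced classes, known isotropic noise, and a path that does not react to the data. The threshold is in closed form, whereas $Q$ is a limit of finite-dimensional variational problems. We do not know a closed form for $Q$.

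## 7 Supplementary material

### 7.1 Gaussian channels

A uniform sign observed in Gaussian noise at signal-to-noise ratio $x$ has minimum mean squared error $1-h(x)$. We also have $h(x)=\mathbb E\tanh^2(x+\sqrt xZ)$, $h(0)=0$ and $h'(0)=1$. The function $h$ is increasing and concave [3, Lemma 6.1]. It is analytic on $(0,\infty)$, bounded and nonconstant, so it is affine on no interval. Hence it is strictly concave.

The matrix $C(K,\gamma)$ is the posterior covariance of $x\sim\mathcal N(0,K)$ when each $\sqrt{\gamma_s}\,x_s$ is observed in independent standard noise. It equals $K^{1/2}(I+K^{1/2}\Gamma K^{1/2})^{-1}K^{1/2}$, and matrix inversion is convex. So each $G_s$ is concave in $\gamma$, and
$$
G(K,0)=0,\qquad\frac{\partial G_s}{\partial\gamma_t}=C(K,\gamma)_{st}^2\ge0 .
$$
In particular, $G(K,\tau\gamma)\ge\tau G(K,\gamma)$ for $\tau\in[0,1]$.

The right side of (3) is a continuous increasing map with values in $\prod_s[0,K_{ss}]$. By the Knaster–Tarski theorem it has a greatest fixed point. This point dominates every *subsolution*, meaning every $p\ge0$ with $p\le G(K,\xi+\alpha h(p))$. Two consequences follow.

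- A limit of fixed points is a fixed point, so $q(K,\xi)$ is upper semicontinuous in $K$.
- A fixed point for a principal submatrix of $K$, extended by zeros, is a subsolution for $K$. Adding domains therefore increases $q$, and $Q_L\le Q_{L+1}\le M^2$.

### 7.2 Analysis of the fixed point equation

**Proof of Proposition 1.** Integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Let
$$
f(\omega)=\frac{(\cos\omega-\nu)_+}{\zeta},\qquad
(\nu,\zeta)=
\begin{cases}
\big(\cos\theta,\ (\sin\theta-\theta\cos\theta)/\pi\big)&\text{if }\delta<1,\\
\big(-1/(2r),\ 1/(2r)\big)&\text{if }\delta\ge1.
\end{cases}
$$
Direct integration gives $\int f=1$ and $\int f\cos=r$. In the first case, the second identity is the equation defining $\theta$. That equation has a unique solution: as $\nu$ goes from $-1$ to $1$, the mean of $\cos\omega$ increases continuously from $1/2$ to $1$, because these densities have monotone likelihood ratios in $\cos\omega$.

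Let $w_j=\int f(\omega)\cos(j\omega)$. By Parseval's identity and (4),
$$
\mathcal E:=\sum_{j\in\mathbb Z}w_j^2=\int f\cdot\frac{\cos\omega-\nu}{\zeta}=\frac{r-\nu}{\zeta}=\frac1{\alpha_cB^4}.
$$
The matrix $W=(w_{s-t})_{s,t\le L}$ is positive semidefinite, with $w_0=1$ and $w_1=r$.

*A hard drift.* The matrix $K=B^2W$ belongs to $\mathcal K_L$. Concavity gives $G_s(K,\gamma)\le\sum_tK_{st}^2\gamma_t$. Hence $x=\max_sq_s(K)$ satisfies
$$
x\le\alpha B^4\mathcal E\,h(x)=\frac{\alpha}{\alpha_c}h(x).
$$
The ratio $h(x)/x$ decreases strictly from $1$ to $0$. So $x=0$ if $\alpha\le\alpha_c$, and $x\to0$ uniformly in $L$ as $\alpha\downarrow\alpha_c$.

*No drift is harder.* Let $K\in\mathcal K_L$ be arbitrary. Since $f\ge(\cos\omega-\nu)/\zeta$, we have $W\succeq(S-\nu I)/\zeta$, where $S_{st}=\frac12\,1\{|s-t|=1\}$. By (2),
$$
\operatorname{tr}(SK)=\sum_{s<L}K_{s,s+1}\ge r(\operatorname{tr}K-M^2).
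$$
It follows that
$$
\operatorname{tr}(WK)\ge\mathcal E\operatorname{tr}K-M^2/\zeta\ge\mathcal ELB^2-M^2/\zeta .
$$
Also $\|W\|_F^2\le L\mathcal E$. Write $K\circ K$ for the entrywise square. Testing it on the constant vector and using Cauchy–Schwarz, we get
$$
\lambda_{\max}(K\circ K)\ge\frac{\|K\|_F^2}{L}\ge\frac{\operatorname{tr}(WK)^2}{L^2\mathcal E}\ge\frac1{\alpha_c}-O(1/L),
$$
uniformly in $K$. If $\alpha>\alpha_c$, we can therefore fix $L_0$ such that $\alpha\lambda_{\max}(K\circ K)>1$ throughout $\mathcal K_{L_0}$.

By (2), $K\circ K$ is irreducible, so its Perron vector $p$ is strictly positive. For small $\tau>0$,
$$
G\big(K,\alpha h(\tau p)\big)=\tau\alpha\lambda_{\max}(K\circ K)\,p+o(\tau)>\tau p
$$
in every coordinate. By continuity, $\tau p$ remains a subsolution in a neighborhood of $K$. Compactness of $\mathcal K_{L_0}$ gives a common lower bound $\underline q>0$ on all coordinates of $q(K)$. For $L\ge L_0$, every index lies in an interval of length $L_0$, and adding domains increases $q$. ∎

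**Proof of Proposition 2.** Write $q=q(K)$, $\gamma=\alpha h(q)$ and $J_{st}=C(K,\gamma)_{st}^2$. Concavity and $G(K,0)=0$ give $J\gamma\le q$. By strict concavity, there is $\kappa>0$ with $xh'(x)\le(1-\kappa)h(x)$ on $[\underline q,M^2]$.

Let $p^{(s)}=q(K,Ae_s)-q\ge0$. Bounding $G$ and $h$ by their tangents gives
$$
p^{(s)}\le J\big(Ae_s+\alpha h'(q)p^{(s)}\big).
$$
Put $P=\sum_sp^{(s)}$ and $\tau=\max_tP_t/q_t$. Sum over $s$, and use $\gamma_t\ge\alpha h(\underline q)$, to obtain
$$
P\le\Big(\frac A{\alpha h(\underline q)}+(1-\kappa)\tau\Big)J\gamma\le\Big(\frac A{\alpha h(\underline q)}+(1-\kappa)\tau\Big)q .
$$
Thus $\tau\le A/(\kappa\alpha h(\underline q))$, and $P_L\le\tau M^2$. ∎

### 7.3 Analysis of the algorithm

We use the following case of the state evolution theorem of Gerbelot and Berthier [5, Theorem 1], in which the graph is a star with $L$ leaves.

**Theorem 3 ([5]).** *Let $\mathbf Z_1,\dots,\mathbf Z_L$ be independent $N'\times D$ standard Gaussian matrices, with $N'/D\to\alpha'>0$. Let $\tilde{\mathbf u}_s^0,\mathbf o_s^k\in\mathbb R^D$ be deterministic vectors whose norms and pairwise inner products converge. Fix numbers $q_s^k$ and $L\times L$ matrices $C^k$. Starting from $\tilde{\mathbf v}_s^{-1}=0$, define*
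$$
\begin{aligned}
\tilde{\mathbf a}_s^k&=\mathbf Z_s\tilde{\mathbf u}_s^k-C_{ss}^{k-1}\tilde{\mathbf v}_s^{k-1},&
\tilde{\mathbf v}_s^k&=\tanh(q_s^k\mathbf 1+\tilde{\mathbf a}_s^k),\\
\tilde{\mathbf b}_s^k&=\tfrac1D\mathbf Z_s^{\mathsf T}\tilde{\mathbf v}_s^k-\tfrac1D\big(N'-\|\tilde{\mathbf v}_s^k\|^2\big)\tilde{\mathbf u}_s^k,&
\tilde{\mathbf u}_s^{k+1}&=\mathbf o_s^k+\textstyle\sum_tC_{st}^k\tilde{\mathbf b}_t^k .
\end{aligned}
$$
*For fixed $k$, every uniformly pseudo-Lipschitz function of $(\tilde{\mathbf a}_s^k,\sqrt D\,\tilde{\mathbf b}_s^k)_{s\le L}$ differs by $o_{\mathbb P}(1)$ from its expectation at independent centered Gaussian vectors with i.i.d. entries. The respective variances are the limits of $\|\tilde{\mathbf u}_s^k\|^2$ and $\|\tilde{\mathbf v}_s^k\|^2/D$.*

The only test functions we need are normalized inner products and coordinate averages of $\tanh$ and $\tanh^2$.

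**Proof of Proposition 3.** Write $X\approx X'$ if, for every $\eta>0$, there is $c>0$ such that $\mathbb P(\|X-X'\|>\eta)\le e^{-cD}$ for all large $D$, uniformly in the path and in $\mathbf w$.

Let $\varepsilon_1=\min(1/2,\varepsilon/(2M))$. By strict concavity of $h$, we can choose $\alpha'\in(\alpha/2,\alpha)$ and $\kappa>0$ such that
$$
\alpha'h(\tau x)\ge(1+\kappa)\,\tau\,\alpha h(x)\qquad\text{for all }x\in[\underline q,M^2] \tag{9}
$$
when $\tau=1-\varepsilon_1$. By concavity, (9) then holds for all $\tau\le1-\varepsilon_1$.

Put $\beta=\alpha-\alpha'$. In each domain, reserve $n=\lfloor\beta D\rfloor$ points for Step 1, and keep the other $N'=N-n$ for Step 2.

*Step 1: estimating the geometry of the path.* Set $\mathbf w_1=\mathbf w$. Using the reserved points, compute
$$
\mathbf x_s=\frac1n\sum_{j=1}^n\langle\mathbf Y_{s,j},\mathbf w_s\rangle\mathbf Y_{s,j}-\mathbf w_s,\qquad\mathbf w_{s+1}=\frac{\mathbf x_s}{\|\mathbf x_s\|}.
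$$
Let $\rho_s=\langle\mathbf w_s,\mathbf U_s\rangle$, and condition on the earlier domains. Let $V\in\{\pm1\}^n$ collect the reserved labels, and put $z_j=\langle\mathbf Z_{s,j},\mathbf w_s\rangle$ and $y=\rho_sV+z$. The noise orthogonal to $\mathbf w_s$ is independent of $(V,z)$. Hence, for an independent $\mathbf g_s\sim\mathcal N(0,I_D)$,
$$
\mathbf x_s=\frac{\langle V,y\rangle}n\mathbf U_s+\Big(\frac{\langle z,y\rangle}n-1\Big)\mathbf w_s+\frac{\|y\|}n\big(\mathbf g_s-\langle\mathbf g_s,\mathbf w_s\rangle\mathbf w_s\big).
$$
Gaussian and chi-squared tail bounds give $\mathbf x_s\approx\rho_s\mathbf U_s+\sqrt{(1+\rho_s^2)/(\beta D)}\,\mathbf g_s$. Consequently,
$$
\langle\mathbf w_s,\mathbf x_s\rangle\approx\rho_s^2,\qquad
\langle\mathbf x_s,\mathbf x_t\rangle\approx\rho_s\rho_tK_{st}+1\{s=t\}\frac{1+\rho_s^2}\beta, \tag{10}
$$
and, for $s<L$,
$$
\rho_{s+1}\approx\frac{\rho_sK_{s,s+1}}{\sqrt{\rho_s^2K_{ss}+(1+\rho_s^2)/\beta}} .
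$$
By (2) and induction, there is a constant $\underline\rho>0$, independent of the path and of $D$, such that all $\rho_s$ lie in $[\underline\rho,M]$ except with exponentially small probability.

Since the $\rho_s$ are positive, we can solve (10) for estimates $\hat\rho_s\approx\rho_s$ and $\hat K\approx K$. We clip $\hat\rho_s$ to $[\underline\rho,M]$, and replace $\hat K$ by its positive semidefinite part.

*Step 2: message passing.* We first describe the iteration with the true $K$ and $\rho_s$. Define
$$
q_s^0=\rho_s^2,\qquad\gamma^k=\alpha'h(q^k),\qquad C^k=C(K,\gamma^k),\qquad q^{k+1}=G(K,\gamma^k).
$$
Let $\mathbf Y_s$ be the $N'\times D$ matrix of the remaining points of domain $s$. Starting from $\mathbf u_s^0=\rho_s\mathbf w_s$ and $\mathbf v_s^{-1}=0$, compute
$$
\begin{aligned}
\mathbf v_s^k&=\tanh\big(\mathbf Y_s\mathbf u_s^k-C_{ss}^{k-1}\mathbf v_s^{k-1}\big),\\
\mathbf b_s^k&=\tfrac1D\mathbf Y_s^{\mathsf T}\mathbf v_s^k-(\alpha'-\gamma_s^k)\mathbf u_s^k,\\
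\mathbf u_s^{k+1}&=\textstyle\sum_tC_{st}^k\mathbf b_t^k .
\end{aligned} \tag{11}
$$
We claim that, for each fixed $k$,
$$
\begin{gathered}
\langle\mathbf u_L^k,\mathbf U_L\rangle\approx\|\mathbf u_L^k\|^2\approx q_L^k,\\
\langle\mathbf b_L^k,\mathbf U_{L+1}\rangle\approx\gamma_L^k\langle\mathbf U_L,\mathbf U_{L+1}\rangle,\qquad
\|\mathbf b_L^k\|^2\approx(\gamma_L^k)^2K_{LL}+\gamma_L^k .
\end{gathered} \tag{12}
$$

Condition on an outcome of Step 1 with all $\rho_s\ge\underline\rho$. Since $\tanh$ is odd, changing the sign of a data point leaves $\mathbf u_s^k$ and $\mathbf b_s^k$ unchanged. We may therefore take $\mathbf Y_s=\mathbf 1\mathbf U_s^{\mathsf T}+\mathbf Z_s$.

Let $\Omega$ be the event that $\max_s\|\mathbf Z_s\|_{\rm op}\le(2+\sqrt\alpha)\sqrt D$. Its complement has exponentially small probability. On $\Omega$, induction in (11) shows that $\mathbf u_s^k$, $\mathbf b_s^k$ and $\mathbf v_s^k/\sqrt D$ have three properties, uniformly in $D$ and in the path:

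- They are bounded.
- They are uniformly continuous in the parameters $(K,\rho_1,\dots,\rho_L)$ supplied to the iteration, over bounded sets with $K\succeq0$.
- They are $O(D^{-1/2})$-Lipschitz functions of $(\mathbf Z_s)_s$ in Frobenius norm.

We first prove (12) in probability, uniformly in the path and the $\mathbf w_s$. By compactness, it suffices to treat sequences along which all inner products among the $\mathbf U_s$ and $\mathbf w_s$ converge. By the second property, we may then use the limiting parameters.

Apply Theorem 3 with $\tilde{\mathbf u}_s^0=\mathbf u_s^0$ and $\mathbf o_s^k=\sum_tC_{st}^k\gamma_t^k\mathbf U_t$. Suppose that $\langle\tilde{\mathbf u}_s^k,\mathbf U_s\rangle$ and $\|\tilde{\mathbf u}_s^k\|^2$ both tend to $q_s^k$, as they do for $k=0$. The two expressions for $h$ then give
$$
\tfrac1D\langle\mathbf 1,\tilde{\mathbf v}_s^k\rangle\to\gamma_s^k,\qquad\tfrac1D\|\tilde{\mathbf v}_s^k\|^2\to\gamma_s^k .
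$$
So the $\tilde{\mathbf b}_s^k$ behave as independent $\mathcal N(0,\gamma_s^kI_D/D)$ vectors. Write $C=C^k$ and $\Gamma=\operatorname{diag}(\gamma^k)$. From $C(I+\Gamma K)=K$ and the symmetry of $C$, we get
$$
\langle\tilde{\mathbf u}_s^{k+1},\mathbf U_s\rangle\to(C\Gamma K)_{ss}=q_s^{k+1},\qquad
\|\tilde{\mathbf u}_s^{k+1}\|^2\to(C\Gamma K\Gamma C+C\Gamma C)_{ss}=q_s^{k+1}.
$$
These limits therefore hold for every $k$.

Now substitute $\mathbf Y_s=\mathbf 1\mathbf U_s^{\mathsf T}+\mathbf Z_s$ in (11) and subtract the recursion of Theorem 3. The limits just proved and the operator norm bound give, by induction,
$$
\|\mathbf u_s^k-\tilde{\mathbf u}_s^k\|+D^{-1/2}\|\mathbf v_s^k-\tilde{\mathbf v}_s^k\|+\|\mathbf b_s^k-\gamma_s^k\mathbf U_s-\tilde{\mathbf b}_s^k\|\to0
$$
in probability. This proves (12) in probability.

Each of the four statistics in (12) is $O(D^{-1/2})$-Lipschitz on $\Omega$, and so extends to a function of the noise with the same Lipschitz constant. By Gaussian concentration, the extension deviates from its median by more than $\eta$ with probability at most $2e^{-c\eta^2D}$. Convergence in probability identifies the median up to $o(1)$. This proves (12).

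The actual procedure runs (11) with $\hat K$ and $\hat\rho_s$. By Step 1 and the second property, its iterates also satisfy (12).

*Step 3: the number of iterations.* Let $q=q(K)$, whose coordinates lie in $[\underline q,M^2]$. We have $q^0\ge\tau_0q$ with $\tau_0=\min(1/2,\underline\rho^2/M^2)$. If $q^k\ge\tau q$ with $\tau\le1-\varepsilon_1$, then (9) and the concavity of $G$ give
$$
q^{k+1}\ge G\big(K,(1+\kappa)\tau\,\alpha h(q)\big)\ge\min\{1,(1+\kappa)\tau\}\,q .
$$
Hence $q^k\ge(1-\varepsilon_1)q$ for some $k$ that depends on neither the path nor $D$. For this $k$, return
$$
\hat{\mathbf u}=\mathbf u_L^k/\|\mathbf u_L^k\|,\qquad\mathbf w'=\mathbf b_L^k/\|\mathbf b_L^k\|.
$$
By (12),
$$
\langle\hat{\mathbf u},\mathbf U_L\rangle\approx\sqrt{q_L^k}\ge\sqrt{q_L(K)}-\varepsilon/2 .
$$
Moreover $\gamma_L^k\ge\gamma_*:=\frac\alpha2h(\underline q/2)$, so (2) and (12) give
$$
\langle\mathbf w',\mathbf U_{L+1}\rangle\approx\frac{\langle\mathbf U_L,\mathbf U_{L+1}\rangle}{\sqrt{K_{LL}+1/\gamma_L^k}}\ge\frac{rB^2}{\sqrt{M^2+1/\gamma_*}}=:2\rho_* .
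$$
The constant $\rho_*$ does not depend on $\varepsilon$, $\rho$ or $L$. The procedure uses a bounded number of matrix–vector products, and so $O(ND)$ operations. ∎
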